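# A short proof of the posterior expansion for Bayesian empirical likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhong and Ghosh gave an almost sure expansion, to any order $K$, of the posterior of a scalar parameter based on the empirical likelihood or its exponentially tilted and Cressie–Read versions. We derive this expansion from three short lemmas and one application of Taylor's theorem, treating all these likelihoods together. The prior is assumed smooth near the true value. The estimating function is monotone or bounded, and locally has $K+2$ derivatives dominated by a variable with $K+3$ moments. The hypotheses as originally printed are insufficient. Besides correcting the moment condition, we require a nondegenerate root, an identification condition in the bounded case and, for the normalized posterior, a prior that is positive at the true value. Counterexamples show that none of these amendments can be omitted.

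**Keywords and phrases:** Bernstein–von Mises theorem, Cressie–Read divergence, empirical likelihood, Laplace's method.

## 1. Introduction

Empirical likelihood [10] builds a likelihood from an estimating equation alone. Lazar [7] proposed combining it with a prior, and Schennach [12] developed an exponentially tilted counterpart. Baggerly [1] showed that both sets of weights belong to the Cressie–Read family.

Expansions of parametric posteriors to every order go back to Johnson [5]. For empirical likelihoods, low-order expansions appear in [2], [15] and [14], and a recent Bernstein–von Mises theorem is in [9]. The only expansion to every order that we know of is that of Zhong and Ghosh [16, Theorems 1 and 2]. Their proof takes ten lemmas and four appendices. It computes derivatives for each of three likelihoods, controls higher derivatives by induction on their algebraic form, and passes through several approximations of the integrand.

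This article gives a short, self-contained proof, with the same coefficients and the same almost sure remainder. Away from the $M$-estimator, the arithmetic–geometric mean inequality bounds the likelihood of *any* feasible weights, whichever divergence produced them. Near the $M$-estimator, the log likelihood is a quadratic times a function with bounded derivatives. The rescaled integrand is therefore a smooth function of $t=n^{-1/2}$, and the theorem is Taylor's formula in $t$.

These tools have precedents. Expanding a Laplace integrand in $t$ is the method of Katsevich [6, Section 5]. Our tail inequality is weak duality at a trial multiplier, a device used in [8]. Shrinking neighborhoods are used in [11], and the form of the weights with a single multiplier appears in [14]. Integrating an exponential bound against the prior goes back to [13]. Our contribution is to combine them so that no global analysis of the multiplier is needed.

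The statement in [16] is false under its printed hypotheses, so we prove a corrected one. We add the conditions listed in the abstract, and we use fewer derivatives and only finitely many moments. Remark 1 compares the two sets of hypotheses, and Appendix B justifies each addition. The proof itself consists of Sections 3 and 4 and Appendix A.

## 2. Basic settings

Let $X_1,X_2,\ldots$ be independent and identically distributed, and let $g(x,\theta)$ be a continuous real function, $\theta\in\mathbb R$. Put $m(\theta)=Eg(X_1,\theta)$ and suppose $m(\theta_0)=0$. We write $g_i=g(X_i,\theta)$ and $\mathbb P_n$ for the sample average. Primes on $g$ denote derivatives in $\theta$.

Fix $\lambda\in\mathbb R$. For $\theta$ in $H_n=\{\theta:\min_i g_i<0<\max_i g_i\}$, the weights $\hat w_i(\theta)$ minimize

$$
\frac{2}{\lambda(\lambda+1)}\sum_{i=1}^n\{(nw_i)^{-\lambda}-1\}
\quad\text{subject to}\quad w_i>0,\quad \sum_i w_i=1,\quad \sum_i w_ig_i=0. \tag{2.1}
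$$

The limiting cases $\lambda=0$ and $\lambda=-1$ give the empirical likelihood and the exponentially tilted empirical likelihood. Define

$$
L_n(\theta)=\prod_{i=1}^n n\hat w_i(\theta),\qquad \tilde l(\theta)=n^{-1}\log L_n(\theta),
$$

with $L_n(\theta)=0$ if $\theta\notin H_n$ or the minimum is not attained. Note that $L_n\le1$. Given a prior probability density $\rho$, the posterior $\Pi(\cdot\mid X_1,\ldots,X_n)$ has density proportional to $L_n\rho$.

Let $\psi(z)=\{1+(\lambda+1)z\}^{-1/(\lambda+1)}$ for $z$ near $0$, read as $e^{-z}$ when $\lambda=-1$. Then $\psi(0)=1$ and $\psi'(0)=-1$. If $\nu$ solves $\sum_i g_i\psi(\nu g_i)=0$, then

$$
\hat w_i(\theta)=\psi(\nu g_i)\Big/\sum_j\psi(\nu g_j). \tag{2.2}
$$

Indeed, these weights are feasible, and $\hat w_i^{-\lambda-1}$ (or $\log\hat w_i$ when $\lambda=-1$) is affine in $g_i$. This is the Lagrange condition for the strictly convex problem (2.1).

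## 3. Lemmas

Our first lemma is deterministic.

**Lemma 1.** *Let $w$ be a probability vector and $z$ a unit vector in $\mathbb R^n$ with $\sum_i w_iz_i\le0$. Then*

$$
\prod_i nw_i\le\exp\Big(\frac14-\frac12\sum_i z_i\Big).
$$

*Proof.* By the arithmetic–geometric mean inequality,

$$
\prod_i nw_i(1+z_i/2)\le\Big\{\sum_i w_i(1+z_i/2)\Big\}^n\le1 .
$$

Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we also have $\prod_i(1+z_i/2)\ge\exp(\sum_i z_i/2-1/4)$. □

Taking $z$ proportional to $\pm(g_1,\ldots,g_n)$ gives, for every $\lambda$ and every $\theta\in H_n$,

$$
L_n(\theta)\le e^{1/4-|T_n(\theta)|/2},\qquad T_n(\theta)=\frac{\sqrt n\,\mathbb P_ng}{(\mathbb P_ng^2)^{1/2}}. \tag{3.1}
$$

Now fix an integer $K\ge0$.

**Assumption 1.** On a compact neighborhood $U=[\theta_0-\delta_0,\theta_0+\delta_0]$, each $g(x,\cdot)$ has $K+2$ continuous derivatives, and

$$
D(x)=1+\max_{0\le j\le K+2}\ \sup_{\theta\in U}|g^{(j)}(x,\theta)|
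$$

satisfies $ED(X_1)^{K+3}<\infty$. Moreover, $Eg^2(X_1,\theta_0)>0$ and $Eg'(X_1,\theta_0)\neq0$.

**Assumption 2.** The prior density $\rho$ has $K+1$ continuous derivatives near $\theta_0$.

**Assumption 3.** One of the following holds.

(a) The functions $g(x,\cdot)$ are all nondecreasing or all nonincreasing.

(b) The function $g$ is bounded, and for some $q>K+2$ and every $\delta>0$, the set $\{\theta:|\theta-\theta_0|>\delta,\ |m(\theta)|\le\epsilon\}$ has prior mass $O(\epsilon^q)$ as $\epsilon\downarrow0$.

Under the usual condition that $\theta_0$ is a well-separated zero of $m$, the set in (b) is empty for small $\epsilon$.

From here on, $c$, $C$ and the constants in $O(\cdot)$ are positive and nonrandom, and may change from line to line. Assertions hold almost surely for all $n$ beyond an index that depends on the sample sequence.

The strong law gives $\mathbb P_nD^{K+3}\le C$ and $\max_{i\le n}D(X_i)=o(n^{1/3})$. On $U$, the functions $g'$ and $g^2$ have Lipschitz constants $D$ and $2D^2$. Hence the strong law at $\theta_0$ shows that, after a nonrandom shrinking of $U$,

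$$
c\le|\mathbb P_ng'|\le C,\qquad c\le\mathbb P_ng^2\le C\qquad\text{on }U. \tag{3.2}
$$

Since $\mathbb P_ng\to0$ at $\theta_0$, the function $\mathbb P_ng$ has exactly one zero $\tilde\theta$ in $U$. This is the $M$-estimator. It converges to $\theta_0$, and

$$
c|\theta-\tilde\theta|\le|\mathbb P_ng|\le C|\theta-\tilde\theta|\qquad\text{on }U. \tag{3.3}
$$

Let $b$ be the value of $|\mathbb P_ng'|/(\mathbb P_ng^2)^{1/2}$ at $\tilde\theta$, so that $c\le b\le C$. Let $r_n=n^{-1/2}\log^2n$. The next two lemmas treat the outside and the inside of the window $|\theta-\tilde\theta|\le r_n$.

**Lemma 2.** *Under Assumptions 1 and 3,*

$$
\int_{|\theta-\tilde\theta|>r_n}L_n(\theta)\rho(\theta)\,d\theta=O(n^{-(K+2)/2}).
$$

*Proof.* Wherever $|\mathbb P_ng|\ge cr_n$ and $\mathbb P_ng^2\le C$, inequality (3.1) gives

$$
L_n(\theta)\le2e^{-c\log^2n}, \tag{3.4}
$$

which is smaller than any power of $n$. By (3.2) and (3.3), this covers the part of $U$ outside the window.

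In case (a), suppose $g$ is nondecreasing, and put $\theta_+=\tilde\theta+r_n$. Then $T_n(\theta_+)\ge c\log^2n$. Weights that are feasible at any $\theta>\theta_+$ satisfy $\sum_iw_ig(X_i,\theta_+)\le0$. Lemma 1, with $z_i$ proportional to $g(X_i,\theta_+)$, gives (3.4) for all such $\theta$. The left tail and the nonincreasing case are symmetric.

In case (b), let $|g|\le B$. Then (3.4) holds wherever $|\mathbb P_ng|\ge r_n$. As $L_n\le1$, it remains to bound the prior mass of

$$
\{\theta\notin U:|\mathbb P_ng|<r_n\}\subset\{\theta\notin U:|m|\le2r_n\}\cup\{\theta:|\mathbb P_ng-m|>r_n\}.
$$

The first set on the right has mass $O(r_n^q)=o(n^{-(K+2)/2})$. Call the mass of the second $W_n$. Hoeffding's inequality [4] bounds $\mathrm{pr}(|\mathbb P_ng-m|>r_n)$ by $2\exp\{-nr_n^2/(2B^2)\}$ for each $\theta$, and by Fubini's theorem the same bound holds for $EW_n$. Since $nr_n^2=\log^4n$, the series $\sum_n n^{K+2}W_n$ has finite expectation. Hence $W_n\le n^{-K-2}$ eventually. □

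**Lemma 3.** *Under Assumption 1, the window lies in $H_n$, and $\tilde l$ has $K+2$ continuous derivatives there, all bounded by $C$. Moreover,*

$$
\tilde l(\tilde\theta+u)=-\tfrac12b^2u^2h(u),\qquad|u|\le r_n, \tag{3.5}
$$

*where $h(0)=1$, and $h$ and its first $K+1$ derivatives are continuous and bounded by $C$.*

*Proof.* Choose $\eta\in(0,1]$ so that $\psi$ is smooth on $[-\eta,\eta]$, with $\psi\ge1/2$ and $\psi'\le-1/2$ there. For $\theta\in U$ and $|\nu|\le\nu_n=\eta/\max_{i\le n}D(X_i)$, we have $|\nu g_i|\le\eta$. On this rectangle define

$$
F(\theta,\nu)=\mathbb P_n\{g\,\psi(\nu g)\},\qquad G(\theta,\nu)=\mathbb P_n\log\psi(\nu g)-\log\mathbb P_n\psi(\nu g).
$$

Each differentiation under $\mathbb P_n$ introduces at most one more factor of the form $g^{(j)}$, and all other factors are bounded. Since $\mathbb P_nD^{K+3}\le C$ and $\mathbb P_n\psi(\nu g)\ge1/2$, the partial derivatives of $F$ and $G$ up to order $K+2$ are bounded by $C$. So are those of $G_{\nu\nu}$ up to order $K+1$.

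By (3.2), $F_\nu=\mathbb P_n\{g^2\psi'(\nu g)\}\le-c$. In the window, (3.3) gives $|F(\theta,0)|\le Cr_n=o(\nu_n)$. Thus $F(\theta,\cdot)$ has a unique zero $\nu(\theta)$ in $(-\nu_n,\nu_n)$, and $\nu(\tilde\theta)=0$. The implicit function theorem gives $\nu'=-F_\theta/F_\nu$, and repeated differentiation of this identity bounds the first $K+2$ derivatives of $\nu$ by $C$.

The weights (2.2) are positive and feasible, and the $g_i$ are not all zero. Hence $\theta\in H_n$ and $\tilde l(\theta)=G(\theta,\nu(\theta))$, which proves the first assertion.

Next, $G(\theta,0)=G_\nu(\theta,0)=0$. With $\theta=\tilde\theta+u$, the integral form of Taylor's formula gives

$$
\tilde l(\theta)=u^2\Big\{\int_0^1\nu'(\tilde\theta+su)\,ds\Big\}^2\int_0^1(1-s)\,G_{\nu\nu}(\theta,s\nu(\theta))\,ds .
$$

Both integrals have $K+1$ bounded continuous derivatives in $u$, which yields (3.5). Finally, at $\tilde\theta$ we have $\nu'=\mathbb P_ng'/\mathbb P_ng^2$ and $G_{\nu\nu}(\tilde\theta,0)=(\mathbb P_ng)^2-\mathbb P_ng^2=-\mathbb P_ng^2$. Therefore $h(0)=1$. □

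## 4. Main result

In the variable $y=\sqrt n\,b(\theta-\tilde\theta)$, the unnormalized posterior density is

$$
p_n(y)=L_n\Big(\tilde\theta+\frac{y}{\sqrt n\,b}\Big)\,\rho\Big(\tilde\theta+\frac{y}{\sqrt n\,b}\Big).
$$

Let $a_{jn}=\tilde l^{(j)}(\tilde\theta)/j!$. For $0\le k\le K$, let $\alpha_k(y,n)$ be the coefficient of $t^k$ in

$$
\Big\{\sum_{j=0}^K\frac{\rho^{(j)}(\tilde\theta)}{j!}\Big(\frac{ty}{b}\Big)^j\Big\}\exp\Big\{\sum_{j=3}^{K+2}a_{jn}\Big(\frac yb\Big)^jt^{j-2}\Big\}. \tag{4.1}
$$

Thus $\alpha_0=\rho(\tilde\theta)$ and $\alpha_1=\rho'(\tilde\theta)y/b+\rho(\tilde\theta)a_{3n}(y/b)^3$. By Lemma 3, each $\alpha_k$ is a polynomial in $y$ with bounded coefficients. These are the polynomials derived in Appendix D of [16]; the general formula in Section 4 there has misprints. As in that appendix, we have divided $\prod_i\hat w_i$ by its maximum $n^{-n}$.

Let $Y_{(1)}$ and $Y_{(n)}$ be the infimum and supremum of $y$ over $H_n$, possibly infinite, and put $R_n=(Y_{(1)},Y_{(n)})$. Define

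$$
A_k(\xi)=\int_{Y_{(1)}}^\xi\alpha_k(y,n)e^{-y^2/2}\,dy,\qquad P_K(\xi,n)=\sum_{k=0}^KA_k(\xi)n^{-k/2}.
$$

**Theorem 1** (Expansion of the unnormalized posterior)**.** *Under Assumptions 1–3, there is a nonrandom $M_1$ such that, almost surely for all large $n$,*

$$
\int_{\mathbb R}\Big|p_n(y)-e^{-y^2/2}\sum_{k=0}^K\alpha_k(y,n)n^{-k/2}\Big|\,dy\le M_1n^{-(K+1)/2}. \tag{4.2}
$$

*In particular, $\big|\int_{Y_{(1)}}^\xi p_n(y)\,dy-P_K(\xi,n)\big|\le M_1n^{-(K+1)/2}$ for all $\xi\in[Y_{(1)},Y_{(n)}]$.*

*Proof.* See Appendix A. □

When $\rho(\theta_0)>0$, define $\gamma_0,\ldots,\gamma_K$ recursively, as in [16], by

$$
A_k(\xi)=\sum_{j=0}^kA_j(Y_{(n)})\,\gamma_{k-j}(\xi,n).
$$

Then $\gamma_0=\Phi(\xi\mid R_n)$, the standard normal distribution function conditioned on $R_n$.

**Theorem 2** (Expansion of the posterior distribution function)**.** *Suppose Assumptions 1–3 hold and $\rho(\theta_0)>0$. There is a nonrandom $M_2$ such that, almost surely for all large $n$ and all $\xi\in R_n$,*

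$$
\Big|\Pi\Big(\theta\le\tilde\theta+\frac{\xi}{\sqrt n\,b}\,\Big|\,X_1,\ldots,X_n\Big)-\Phi(\xi\mid R_n)-\sum_{k=1}^K\gamma_k(\xi,n)n^{-k/2}\Big|\le M_2n^{-(K+1)/2}. \tag{4.3}
$$

*Proof.* The $A_k$ are uniformly bounded. By Lemma 3, $R_n$ contains $\{|y|<b\log^2n\}$, so $A_0(Y_{(n)})\to\sqrt{2\pi}\rho(\theta_0)>0$. Hence the $\gamma_k$ are uniformly bounded.

Put $\Gamma(\xi)=\sum_{k=0}^K\gamma_k(\xi,n)n^{-k/2}$. By the recursion, all terms of order $n^{-k/2}$ with $k\le K$ cancel in $P_K(\xi,n)-P_K(Y_{(n)},n)\Gamma(\xi)$. Theorem 1 therefore gives

$$
\int_{Y_{(1)}}^\xi p_n\,dy-\Gamma(\xi)\int_{R_n}p_n\,dy=O(n^{-(K+1)/2}).
$$

Divide by $\int_{R_n}p_n\,dy$, which tends to $\sqrt{2\pi}\rho(\theta_0)$. □

Taking $K=0$ in (4.2) and normalizing gives the following.

**Corollary 1** (Bernstein–von Mises theorem)**.** *Suppose Assumptions 1–3 hold with $K=0$, and $\rho(\theta_0)>0$. Then the total variation distance between the posterior law of $\sqrt n\,b(\theta-\tilde\theta)$ and $N(0,1)$ is $O(n^{-1/2})$ almost surely.*

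**Remark 1.** In [16], $g$ is nondegenerate, has $K+4$ derivatives, and is bounded or monotone. The prior has $K+1$ continuous derivatives and support containing $H_n$. Products of the derivatives of $g$ of orders $2$ to $K+3$ have finite means.

Lemmas 6 and 7 of that paper use this last condition with repeated factors, with orders $0$ and $1$ included, and throughout a neighborhood of $\theta_0$. Read in this way, it says that $\sup_{\theta\in U}E|g^{(j)}(X_1,\theta)|^p<\infty$ for all $p\ge1$ and $0\le j\le K+3$. This implies our moment condition, by Jensen's inequality and

$$
\sup_{\theta\in U}|g^{(j)}(x,\theta)|\le|g^{(j)}(x,\theta_0)|+\int_U|g^{(j+1)}(x,\theta)|\,d\theta .
$$

Under the literal reading, the theorem is false (Examples 4 and 5). Our other additions are $\rho(\theta_0)>0$ in Theorem 2, $Eg'(X_1,\theta_0)\ne0$, and the identification condition in Assumption 3(b). Examples 1, 2 and 3, respectively, show that they cannot be dropped.

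**Remark 2.** Assumption 3 is used only to prove Lemma 2. Conversely, either bound in Theorem 1 implies the conclusion of Lemma 2, since the Gaussian terms have negligible mass outside the window. Under Assumptions 1 and 2, the argument therefore gives the expansion whenever it is true.

## 5. Discussion

The shrinking window matters. The proof in [16] relies on a bound $\tilde l\le-\varepsilon$ outside a fixed neighborhood, with $\varepsilon$ independent of $n$. This can fail for unbounded $g$. Take $\lambda=0$, $g=x-\theta$, standard normal data and a fixed $\theta>0$. Mixing the uniform weights with a mass $p=(\theta-\bar X)/(\max_iX_i-\bar X)$ at the largest observation gives feasible weights, so $\tilde l(\theta)\ge\log(1-p)\to0$. Related degeneracies are studied in [3]. Inequality (3.1) asks for less, and it suffices for an expansion to every order.

Like [16], we have treated one parameter and one constraint. Example 3 shows that the exponent in Assumption 3(b) cannot be taken below $K+2$. We have not examined $q=K+2$.

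## Appendix A: Proof of Theorem 1

The window corresponds to $I_n=\{y:|y|\le b\log^2n\}$. For $y\in I_n$ and $0\le t\le n^{-1/2}$, put

$$
f(t,y)=\rho(\tilde\theta+ty/b)\exp\{-\tfrac12y^2h(ty/b)\}.
$$

By Lemma 3, $f(n^{-1/2},y)=p_n(y)$, and $h\ge1-Cr_n\ge1/2$. The first $K+1$ derivatives of $h$ and $\rho$ are bounded, so the chain rule gives

$$
|\partial_t^{K+1}f(t,y)|\le C(1+|y|)^{3K+3}e^{-y^2/4}.
$$

For fixed $n$ and $y$, as $t\downarrow0$,

$$
-\tfrac12y^2h(ty/b)=t^{-2}\,\tilde l(\tilde\theta+ty/b)=-\frac{y^2}{2}+\sum_{j=3}^{K+2}a_{jn}\Big(\frac yb\Big)^jt^{j-2}+o(t^K).
$$

Comparison with (4.1) shows that the $k$th Taylor coefficient of $f(\cdot,y)$ at $0$ is $\alpha_k(y,n)e^{-y^2/2}$ for $k\le K$. By Taylor's theorem in $t$, the integrand of (4.2) is at most

$$
Cn^{-(K+1)/2}(1+|y|)^{3K+3}e^{-y^2/4}\qquad\text{on }I_n,
$$

and this has integral $O(n^{-(K+1)/2})$.

Outside $I_n$, Lemma 2 shows that $p_n$ has integral $\sqrt n\,b\cdot O(n^{-(K+2)/2})=O(n^{-(K+1)/2})$. The terms $\alpha_ke^{-y^2/2}$ contribute $O(e^{-c\log^4n})$ there. This proves (4.2). □

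## Appendix B: Counterexamples to the printed hypotheses

This appendix is not used in the proof. Each example has $\lambda=0$ and $\theta_0=0$, satisfies the printed hypotheses of [16] for every $K$, and violates (4.3) with $K=0$. The prior is the standard normal density $\varphi$ unless stated otherwise.

Put $z_i=g_i/(\sum_jg_j^2)^{1/2}$. For $\lambda=0$ we have the dual formula $-\log L_n=\max_\nu\sum_i\log(1+\nu z_i)$. Suppose $T_n=\sum_iz_i$ is bounded and $\max_i|z_i|\to0$. The concave objective then equals $\nu T_n-\nu^2/2+\nu^3\sum_iz_i^3/3+o(\sum_i|z_i|^3)$, uniformly for bounded $\nu$. Its maximizer is $T_n+o(1)$, and so

$$
\log L_n=-\tfrac12T_n^2-\tfrac13T_n^3\sum_iz_i^3+o\Big(\sum_i|z_i|^3\Big). \tag{B.1}
$$

In each example this applies uniformly for bounded $y$. Thus $R_n$ exhausts $\mathbb R$, and (4.3) would force the posterior of $y$ to tend to $N(0,1)$. That is impossible if a multiple of $p_n$ converges locally uniformly to a positive almost everywhere function not proportional to $\varphi$.

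Let the $Z_i$ be uniform on $[-\sqrt3,\sqrt3]$. Almost surely, $\sqrt n\bar Z$ is unbounded in both directions and has increments tending to zero. Examples 1–4 are considered along a subsequence on which $\sqrt n\bar Z\to-1$.

**Example 1** (Vanishing prior)**.** Take $g=Z-\theta$ and $\rho(\theta)=\theta^2\varphi(\theta)$. Then $\sqrt n\theta\to y-1$ and $T_n\to-y$, so $np_n(y)\to(y-1)^2\varphi(y)$.

**Example 2** (Zero slope)**.** Take $g=Z-\theta^3$. Then $n^{1/6}\tilde\theta\to-1$ and $b\sim3n^{-1/3}$, so $n^{1/6}\theta\to y/3-1$. Hence

$$
p_n(y)\to\varphi(0)\exp\big[-\{1+(y/3-1)^3\}^2/2\big].
$$

**Example 3** (No identification)**.** Take the bounded function $g=Z-\theta/(1+\theta^2)$, whose mean vanishes only at $0$. Let $\rho(\theta)\propto(1+\theta^2)^{-(q+1)/2}$ with $q>0$. The prior mass in Assumption 3(b) is then of order $\epsilon^q$. For $\theta\ge\sqrt n$ we have $|T_n|\le2+o(1)$, so $L_n\ge c$ and

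$$
\int_{\sqrt n}^\infty L_n\rho\,d\theta\ge cn^{-q/2}.
$$

By Remark 2, the conclusion of Theorem 1 fails if $q<K+2$. For the Cauchy prior, $q=1$, this remote region has posterior mass at least a constant times that of $\{|y|\le1\}$. Asymptotic normality therefore fails.

**Example 4** (Moments finite only pointwise)**.** Let $V$ be independent of $Z$, with density $v^{-2}$ on $[1,\infty)$. Let $s$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Take $g=Z-\theta-s(\theta V)$. This is decreasing in $\theta$, and at each fixed $\theta$, $g$ and each of its derivatives is a bounded random variable.

For $\theta\le1$ we have $Es(\theta V)=a\theta^+$, where $a=Es(V)>0$. Chernoff's bound, the Borel–Cantelli lemma and monotonicity give $\sqrt n\,\mathbb P_ns(vV/\sqrt n)\to av^+$ almost surely, locally uniformly in $v$. Along the subsequence, $\tilde\theta=\bar Z<0$ and $b\to1$. Hence

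$$
p_n(y)\to\varphi(0)\exp\big[-\{y+a(y-1)^+\}^2/2\big].
$$

**Example 5** (No third moment)**.** Take $g=X-\theta$, where $X$ has a density, is bounded below, and has mean $0$, variance $1$ and $EX^3=\infty$. Put $\kappa_n=n^{-3/2}\sum_i|X_i|^3$. Almost surely, $\kappa_n\to0$ and $\sqrt n\kappa_n\to\infty$. For bounded $y$ we have $T_n=-y+O(1/n)$ and $\sum_iz_i^3\sim\sum_i|z_i|^3\sim\kappa_n$. By (B.1),

$$
p_n(y)=\rho(\tilde\theta)e^{-y^2/2}\{1+\kappa_ny^3/3+o(\kappa_n)\}.
$$

The ratio of the posterior probabilities of $0\le y\le1$ and $-1\le y\le0$ is thus at least $1+c\kappa_n$. The bound (4.3) with $K=0$ would make it $1+O(n^{-1/2})$.

## References

[1] Baggerly, K. A., 1998. Empirical likelihood as a goodness-of-fit measure. Biometrika 85 (3), 535–547.

[2] Fang, K.-T., Mukerjee, R., 2006. Empirical-type likelihoods allowing posterior credible sets with frequentist validity: Higher-order asymptotics. Biometrika 93 (3), 723–733.

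[3] Ghosh, S., Chaudhuri, S., 2019. Maximum likelihood under constraints: Degeneracies and random critical points. arXiv:1910.01396.

[4] Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58, 13–30.

[5] Johnson, R. A., 1970. Asymptotic expansions associated with posterior distributions. The Annals of Mathematical Statistics 41 (3), 851–864.

[6] Katsevich, A., 2024. The Laplace asymptotic expansion in high dimensions. arXiv:2406.12706.

[7] Lazar, N. A., 2003. Bayesian empirical likelihood. Biometrika 90 (2), 319–326.

[8] Newey, W. K., Smith, R. J., 2004. Higher order properties of GMM and generalized empirical likelihood estimators. Econometrica 72, 219–255.

[9] Ng, K., Yu, W., Bondell, H. D., 2025. Expectation-propagation for Bayesian empirical likelihood inference. arXiv:2510.21174.

[10] Owen, A. B., 1988. Empirical likelihood ratio confidence intervals for a single functional. Biometrika 75 (2), 237–249.

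[11] Qin, J., Lawless, J., 1994. Empirical likelihood and general estimating equations. The Annals of Statistics 22, 300–325.

[12] Schennach, S. M., 2005. Bayesian exponentially tilted empirical likelihood. Biometrika 92 (1), 31–46.

[13] Schwartz, L., 1965. On Bayes procedures. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 4, 10–26.

[14] Turbatu, L., 2017. Accuracy and validity of posterior distributions using the Cressie-Read empirical likelihoods. arXiv:1708.00711.

[15] Vexler, A., Tao, G., Hutson, A., 2014. Posterior expectation based on empirical likelihoods. Biometrika 101 (3), 711–718.

[16] Zhong, X., Ghosh, M., 2016. Higher-order properties of Bayesian empirical likelihood. Electronic Journal of Statistics 10 (2), 3011–3044.
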